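# Policy gradient converges globally for nearly linear-quadratic regulators up to a sharp nonlinearity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy gradient for a linear system perturbed by a kernel nonlinearity of size $\gamma$, with quadratic cost and policies built from the same kernels. Han, Razaviyayn and Xu prove convergence from a Riccati-based initialization when $\gamma\lesssim\sigma_x^2$, where $\sigma_x$ is the smallest eigenvalue of the second-moment matrix of the features. Since $\sigma_x\le\gamma^2$, that condition fails for all small $\gamma$. We show that, for a fixed linear part and state covariance, $\gamma\lesssim\sigma_x^{1/4}$ suffices. The cost then has a unique minimizer over all gains, and policy gradient converges to it linearly from every gain with a prescribed stability margin and size. The exponent $1/4$ is optimal. At a constant multiple of the threshold, the Riccati initialization can be a spurious local minimum, and for every smaller exponent the problem is NP-hard. Finally, we reduce the number of sampled initial states from $\widetilde O(\epsilon^{-2})$ to $O(\gamma^2\kappa^2/\epsilon)$, where $\kappa$ is a scale-free condition number of the features, and prove a matching lower bound.

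## 1 Introduction

Policy gradient is a basic tool of reinforcement learning, and the linear quadratic regulator (LQR) is the continuous control problem on which it is best understood. The LQR cost is nonconvex but gradient dominated, so gradient descent finds the optimal gain from any stabilizing one [1].

How much nonlinearity does this conclusion tolerate? Qu, Yu, Low and Wierman [2] studied a small nonlinear perturbation under linear policies, and left tighter bounds on its admissible size for future work. Han, Razaviyayn and Xu [3] considered the dynamics $x_{t+1}=Ax_t+Bu_t+C\phi(x_t)$ with nonlinear policies $u_t=-K_1x_t-K_2\phi(x_t)$.

Scale the initial states to the unit ball. Let $\gamma$ bound the Lipschitz constants of $\phi$ and of its Jacobian, and let $\sigma_x$ be the smallest eigenvalue of the second-moment matrix of $(x_0,\phi(x_0))$. Theorem 4.7 of [3] assumes $\gamma\lesssim\sigma_x^2$. It concludes that the cost is strongly convex on a ball that is centered at a Riccati-based gain $K^{\rm lin}$ and contains the optimum.

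This hypothesis excludes the regime of interest. If $\phi$ is $\ell$-Lipschitz and $\phi(0)=0$, then $\sigma_x\le\min\{1,\ell^2\}$, so the hypothesis forces $\ell\lesssim\ell^4$. The explicit condition used in the proof in [3] implies $\ell\le\sigma_x/30$, which no instance satisfies. A condition of the form $\gamma\lesssim\sigma_x^\alpha$ can hold for small $\gamma$ only if $\alpha\le1/2$.

**Our Contributions.** We identify the optimal exponent. Our condition is that $\gamma\kappa$ be below a constant, where $\kappa$ is a condition number of the features that does not change when $\phi$ is rescaled. Every nondegenerate kernel basis satisfies it once the amplitude is small enough. For a fixed linear part and state covariance, the results compare as follows.

| | Han et al. [3] | This paper |
|---|---|---|
| Size of the nonlinearity | $\gamma\lesssim\sigma_x^{2}$ | $\gamma\lesssim\sigma_x^{1/4}$, optimal |
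| Optimality among | gains with a given stability margin | all gains |
| Initial gain | $K^{\rm lin}$ | any gain with a given margin and size |
| Sampled initial states | $\widetilde O(\sigma_x^{-4}\epsilon^{-2})$ | $O(\gamma^2\kappa^2\epsilon^{-1})$, optimal |

The last row omits an additive term independent of $\epsilon$, and it uses a different gradient estimator from the one in [3]. For linear policies, our theorem also improves the condition $\gamma\lesssim\sigma_x^2$ of [2] to $\gamma\lesssim\sigma_x^{1/2}$, which is optimal for local convexity.

The main idea is to measure a change of gain by the change of control it causes along trajectories. In this norm the curvature of the cost is of order one, and $\kappa$ enters only one error term.

**Related Work.** Three lines of work are relevant.

First, for LQR, gradient dominance is due to [1]. Two-point methods need $\widetilde O(1/\epsilon)$ samples [4], also with high probability [5], and logarithmic dependence on $\epsilon$ is possible [6]. Our lower bound shows that an arbitrarily small nonlinearity rules out the logarithmic rate.

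Second, for nonlinear systems, the closest results are [2, 3]. We take from them the model, the stability estimate, and the splitting of the value function into a quadratic and a remainder. Viewing the gradient as a perturbed LQR gradient, as we do far from the optimum, appears in [7].

Third, on the negative side, spurious local minima away from the Riccati gain are exhibited in [2, 8]. Our localized features resemble those of [8]. Optimizing a static gain is NP-hard for time-varying linear systems [9]. Our hard instances have a fixed three-dimensional linear part and a vanishing nonlinearity.

**Notation.** We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a sequence of vectors, $\|x\|_2^2=\sum_{t\ge0}\|x_t\|^2$.

A *constant* is a positive number that, together with its reciprocal, is bounded by a polynomial in the parameters $\Gamma,c_1,c_2,(1-\rho_1)^{-1},\sigma^{-1}$ defined below. In particular, constants do not depend on the dimensions or on the initial distribution. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants, and $\beta$ is a large constant that may change between occurrences. *Primed constants*, as in $\beta'$ and $\lesssim'$, may also depend polynomially on $\sigma_1^{-1}$, $\lambda_{\min}(Q)^{-1}$ and $\lambda_{\min}(R)^{-1}$.

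## 2 Problem Setup

The state $x_t\in\mathbb R^n$ and control $u_t\in\mathbb R^p$ obey
$$x_{t+1}=Ax_t+Bu_t+f(x_t),\qquad u_t=-K\psi(x_t)=-K_1x_t-K_2\phi(x_t),\tag{2.1}$$
where $\phi:\mathbb R^n\to\mathbb R^d$ is known and $\psi(x)=(x,\phi(x))$. The model of [3] is $f=C\phi$. The model of [2] is $d=0$.

The cost is
$$\mathcal C(K)=\mathbb E_{x_0\sim\mathcal D}V_K(x_0)\in[0,\infty],\qquad V_K(x_0)=\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big).$$
We minimize it over all $K\in\mathbb R^{p\times(n+d)}$ and write $\Delta(K)=\mathcal C(K)-\inf\mathcal C$.

Let $P$ be the stabilizing solution of the Riccati equation for $(A,B,Q,R)$. Put
$$S=R+B^\top PB,\qquad K_1^{\rm lin}=S^{-1}B^\top PA,\qquad K^\circ=(K_1^{\rm lin},0).$$
When $f=C\phi$, the initialization of [3] is $K^{\rm lin}=(K_1^{\rm lin},S^{-1}B^\top PC)$.

Fix any $c_1,c_2\ge1$ and $\rho_1\in(0,1)$ for which $K^\circ$ belongs to
$$\Omega=\{K:\ \|(A-BK_1)^t\|\le c_1\rho_1^t\ \ \forall t\ge0,\quad \|K_1\|,\|K_2\|\le c_2\}.$$
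Every gain with $A-BK_1$ stable lies in such a set, and so does every bounded subset of the admissible set of [3].

For a matrix $H$ of the same size as $K$, define
$$\|H\|_K^2=\mathbb E\sum_{t\ge0}\|H\psi(x_t)\|^2,$$
where $x_t$ follows the policy $K$. We abbreviate $\|\cdot\|_{K^\circ}$ to $\|\cdot\|_\circ$.

With $\gamma$ as in Assumption 4.1, we also use the rescaled coordinates
$$\bar\psi=(x,\phi/\gamma),\qquad \bar H=(H_1,\gamma H_2),$$
so that $H\psi=\bar H\bar\psi$.

## 3 Proposed Algorithm

The basic method is the update of [3], started from an arbitrary point of $\Omega$:
$$K^{(m+1)}=K^{(m)}-\eta\nabla\mathcal C(K^{(m)}).\tag{3.1}$$

**Gradient Estimation.** When $\mathcal D$ is unknown, we estimate the gradient from one initial state at a time.

> **Algorithm 1.** Input: gain $K$, increment $s$, horizon $T$.
> 1. Draw $x_0\sim\mathcal D$.
> 2. Compute the $T$-step cost from $x_0$ under $K$, and under each gain obtained by adding $s$ to one entry of $\bar K$.
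> 3. Return the matrix $\widehat G$ of difference quotients.

At the gains our methods visit, Lemmas 5.1 and 5.2 bound the error of each entry by $O(s+\rho^{2T}/s)$, where $\rho=(1+\rho_1)/2$. Hence any accuracy
$$\|\widehat G-\nabla_{\bar K}V_K(x_0)\|_F\le\xi$$
is reached with $T$ logarithmic in $p(n+d)/\xi$. Multiplying the second block of $\widehat G$ by $\gamma$ estimates $\nabla_KV_K(x_0)$.

In the setting of [3], states are observed, $Q$ and $R$ are known, and $f=C\phi$. Step 2 then runs on the exactly recovered model (Proposition 4.4) and needs no interaction. For a general unknown $f$, it takes $p(n+d)+1$ rollouts restarted at $x_0$.

**Averaged Policy Gradient.** Near the optimum we use the weighted averaging of [10] in the rescaled coordinates. The quantities $\sigma$ and $\kappa$ are defined in Section 4.

> **Algorithm 2.** Input: $K^{(0)}$, radius $\varrho$, integers $M,m_0$. Put $\mu=\sigma/\kappa^2$.
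> 1. For $m=0,\dots,M-1$, obtain $\widehat G_m$ from Algorithm 1 at $K^{(m)}$ and set $\eta_m=2/(\mu(m+m_0))$. Let $\bar K^{(m+1)}$ be the projection of $\bar K^{(m)}-\eta_m\widehat G_m$ onto the Frobenius ball of radius $\varrho$ around $\bar K^{(0)}$.
> 2. Return the average $K^{\rm out}$ of $K^{(0)},\dots,K^{(M-1)}$ with weights $a_m=m+m_0-1$.

## 4 Main Results

The following assumptions are in force throughout. They are implied by those of [3].

**Assumption 4.1.** The maps $\phi$ and $f$ are differentiable and vanish at $0$. For some $\gamma>0$ and $\Gamma\ge1$, the map $\phi$ and its Jacobian are $\gamma$-Lipschitz, and $f$ and its Jacobian are $\Gamma\gamma$-Lipschitz. When $f=C\phi$ we take $\Gamma\ge\|C\|$.

**Assumption 4.2.** The pair $(A,B)$ is stabilizable, $\|A\|,\|B\|\le\Gamma$, and $0\prec Q,R\preceq I$. We put $\sigma=\lambda_{\min}(R+B^\top QB)$.

**Assumption 4.3.** Almost surely $\|x_0\|\le1$, and $\sigma_x:=\lambda_{\min}(\mathbb E\,\psi(x_0)\psi(x_0)^\top)>0$.

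The unit radius is a normalization. Suppose the support has radius $D_0$ and the Lipschitz constants of $\phi$ and its Jacobian are $\ell,\ell'$. Dividing states and controls by $D_0$ gives $\gamma=\max\{\ell,\ell'D_0\}$ and divides $\sigma_x$ and $\mathcal C$ by $D_0^2$.

Define
$$\sigma_1=\lambda_{\min}(\mathbb E\,x_0x_0^\top),\qquad \kappa=\lambda_{\min}\big(\mathbb E\,\bar\psi(x_0)\bar\psi(x_0)^\top\big)^{-1/2}\ge1 .$$
Keeping only the term $t=0$ in $\|H\|_K$ gives, for all $K$ and $H$,
$$\|\bar H\|\le\|\bar H\|_F\le\kappa\|H\|_K,\qquad \sigma_x\|H\|_F^2\le\|H\|_K^2.\tag{4.1}$$

If $d=0$, then $\kappa=\sigma_x^{-1/2}$. If $d\ge1$ and $\gamma\le1$, then
$$\gamma^2/\sqrt{\sigma_x}\le\gamma\kappa\le3\gamma^2/\sqrt{\sigma_1\sigma_x}.\tag{4.2}$$
The left inequality follows from $\psi=\mathrm{diag}(I,\gamma I)\bar\psi$. For the right one, let $a=(a_1,a_2)$ satisfy $\mathbb E(a^\top\bar\psi)^2=1$. Then $\|a_2\|\le\gamma/\sqrt{\sigma_x}$ and $\sqrt{\sigma_1}\|a_1\|\le1+\|a_2\|$, and it remains to use $\sigma_x\le\gamma^2$. Thus $\gamma\kappa$ is small whenever $\gamma$ is a small multiple of $(\sigma_1\sigma_x)^{1/4}$.

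### 4.1 Recovery of the Parameters

Exact recovery of the model is observed in [3]. We record its cost in terms of $\kappa$.

**Proposition 4.4.** Let $f=C\phi$. Observe $N\ge2\kappa^2\log((n+d)/\nu)$ transitions from independent initial states with $u_0=0$, and $p$ more with $u_0=e_1,\dots,e_p$. With probability at least $1-\nu$, they determine $(A,B,C)$.

*Proof.* Suppose the vectors $\bar\psi(x_0)$ seen so far span a space of codimension $k$. Let $\Pi$ project onto its orthogonal complement. A new sample has $\mathbb E\|\Pi\bar\psi\|^2\ge k/\kappa^2$ and $\|\Pi\bar\psi\|^2\le2$, so it lowers the codimension with probability at least $k/(2\kappa^2)$. After $N$ samples the expected codimension is at most $(n+d)e^{-N/(2\kappa^2)}\le\nu$. When the codimension is zero, $(A,C)$ is determined, and the last $p$ transitions give $B$. ∎

### 4.2 Landscape and Convergence Analysis

For $\delta>0$, define the convex sets
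$$\Lambda=\{K:\|K-K^\circ\|_\circ<\delta/\kappa\}\ \subset\ \mathcal B=\{K:\|\bar K-\bar K^\circ\|<\delta\}.$$

**Theorem 4.5.** There are constants $c_0,\delta\in(0,1)$ with the following property. If $\gamma\kappa\le c_0$, then every $K\in\Omega\cup\mathcal B$ makes (2.1) globally exponentially stable, $\mathcal C$ is differentiable there, and the following hold.

(a) For $K,K'\in\Lambda$,
$$\tfrac\sigma2\|K'-K\|_\circ^2\le\mathcal C(K')-\mathcal C(K)-\langle\nabla\mathcal C(K),K'-K\rangle\lesssim\|K'-K\|_\circ^2 .$$
In particular, $\mathcal C$ is $\sigma\sigma_x$-strongly convex and $O(1)$-smooth on $\Lambda$.

(b) $\mathcal C$ has a unique minimizer $K^*$ over $\mathbb R^{p\times(n+d)}$. It lies in $\Lambda$ and satisfies $\|K^*-K^\circ\|_\circ\lesssim\gamma$.

(c) For $K\in\mathcal B$, we have $\Delta(K)\asymp\|K-K^*\|_\circ^2\asymp\|K-K^*\|_K^2$ and
$$\langle\nabla\mathcal C(K),K-K^*\rangle\ge\Delta(K)+\tfrac\sigma2\|K-K^*\|_\circ^2 .$$

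(d) For $K\in\Omega\cup\mathcal B$, we have $\|\nabla\mathcal C(K)\|_F^2\gtrsim\min\{\sigma_x,\sigma_1^2\}\,\Delta(K)$.

Parts (a) and (b) are the counterparts of [3, Theorem 4.7], with the same convexity modulus. Since $\|K^{\rm lin}-K^\circ\|_\circ\lesssim\gamma$, the set $\Lambda$ contains a Frobenius ball around $K^{\rm lin}$ with radius of order $1/\kappa\ge\sqrt{\sigma_x}$. The radius in [3] is of order $\sigma_x$. Part (d) shows that $\Omega$ contains no suboptimal stationary point. The proof uses Lemmas 5.1–5.4.

*Proof.* We take $\delta$ small and $c_0=\delta^2$. Until the last sentence of the proof, hidden constants do not depend on $\delta$. Stability and differentiability follow from Lemmas 5.1 and 5.2.

For $K,K'\in\mathcal B$, $H=K'-K$ and any $Z$, Lemma 5.3 gives
$$\big|\|Z\|_K-\|Z\|_{K'}\big|\lesssim\|\bar Z\|\min\{\|H\|_K,\|H\|_{K'}\},\tag{4.3}$$
$$\begin{aligned}\mathcal C(K')-\mathcal C(K)-\langle\nabla\mathcal C(K),H\rangle={}&\|S^{1/2}H\|_{K'}^2+O\big(\delta\|H\|_{K'}^2\big)\\&+O\big(\|\bar H\|\,(\|K-K^\circ\|_K+\gamma)\,\|H\|_{K'}\big).\end{aligned}\tag{4.4}$$
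For every gain $K$ of finite cost, it also gives
$$\tfrac\sigma2\|K-K^\circ\|_K^2\le\mathcal C(K)-\mathcal C(K^\circ)+\beta\gamma^2.\tag{4.5}$$

Apply (4.3) first with $Z=H$, and then with $K'=K^\circ$ together with (4.1). This yields
$$\begin{aligned}\|H\|_K&=(1+O(\delta))\|H\|_{K'}&&(K,K'\in\mathcal B),\\ \|Z\|_K&=(1+O(\delta))\|Z\|_\circ&&(K\in\Lambda).\end{aligned}\tag{4.6}$$

(a) On $\Lambda$ we have $\|K-K^\circ\|_K+\gamma\lesssim\delta/\kappa$ and $\|\bar H\|\le\kappa\|H\|_\circ$. Both errors in (4.4) are therefore $O(\delta\|H\|_\circ^2)$. Since $\sigma I\preceq S\preceq\beta I$, the claim follows from (4.6).

(b) Suppose $\mathcal C(K)\le\mathcal C(K^\circ)$. By (4.5), $\|K-K^\circ\|_K\lesssim\gamma$. By (4.1), $\|\bar K-\bar K^\circ\|\lesssim\delta^2$, so $K\in\mathcal B$. Then (4.6) gives $\|K-K^\circ\|_\circ\lesssim\gamma\le\delta^2/\kappa$.

The whole sublevel set thus lies in a compact subset of $\Lambda$, where $\mathcal C$ is continuous and strictly convex. Hence $K^*$ exists, is unique, and has $\nabla\mathcal C(K^*)=0$. We also note that (4.5) implies
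$$\|K-K^\circ\|_K^2\lesssim\Delta(K)+\gamma^2.\tag{4.7}$$

(c) Put $H=K-K^*$. By (4.6), the norms $\|H\|_K$, $\|H\|_{K^*}$ and $\|H\|_\circ$ agree up to factors $1+O(\delta)$. Apply (4.4) with base point $K^*$. The errors are $O((\delta+\gamma\kappa)\|H\|_\circ^2)$, so $\Delta(K)\asymp\|H\|_\circ^2$.

Next apply (4.4) with base point $K$ and $K'=K^*$. By (4.7), the second error is at most a constant times
$$\|\bar H\|\,\|H\|_\circ^2+\gamma\|\bar H\|\,\|H\|_\circ\le(2\delta+\gamma\kappa)\|H\|_\circ^2 .$$
This proves the inequality in (c).

(d) On $\mathcal B$, part (c) and (4.1) give
$$\Delta(K)\le\langle\nabla\mathcal C(K),H\rangle-\tfrac{\sigma\sigma_x}2\|H\|_F^2\le\frac{\|\nabla\mathcal C(K)\|_F^2}{2\sigma\sigma_x}.\tag{4.8}$$

Now let $K\in\Omega\setminus\mathcal B$, so that $\|K_1-K_1^{\rm lin}\|\ge\delta-\gamma c_2\ge\delta/2$. Let $E=E_{K_1}$ be the matrix defined in Section 5.1, and put $Z=(E,0)$. Lemma 5.4 gives $\|E\|_F\gtrsim\delta$, so $\|Z\|_K\gtrsim\delta/\kappa\ge\gamma/\delta$. By Lemma 5.2, (5.5) and Cauchy–Schwarz,
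$$\langle\nabla\mathcal C(K),Z\rangle\ge2\|Z\|_K^2-\beta\gamma\|Z\|_K\ge\|Z\|_K^2\ge\sigma_1\|E\|_F^2 .$$
Thus $\|\nabla\mathcal C(K)\|_F\gtrsim\sigma_1\delta$. Since $\Delta(K)\le\mathcal C(K)\lesssim1$ on $\Omega$, fixing $\delta$ proves (d). ∎

Part (d) alone does not give convergence, because the iterates may leave $\Omega$. Lemma 5.5 handles this.

**Theorem 4.6.** There is a primed constant $c_0'\le c_0$ such that the following holds when $\gamma\kappa\le c_0'$ and $0<\eta\le c_0'$. For every $K^{(0)}\in\Omega$, all iterates of (3.1) are stabilizing. With $M_1=\lceil\beta'\eta^{-1}\log(1/\gamma)\rceil$,
$$\Delta(K^{(M_1+m)})\lesssim'\gamma^2(1-\eta\sigma\sigma_x)^m\qquad(m\ge0).$$

*Proof.* By Lemma 5.5 and Theorem 4.5(b,c), $\Delta(K^{(M_1)})\lesssim'\gamma^2$. Consider any $K$ with $\Delta(K)\le\Delta(K^{(M_1)})$. By (4.7) and (4.1),
$$\|\bar K-\bar K^\circ\|\le\beta'\gamma\kappa\le\delta/2 .$$
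The gradient at $K$ has norm $O(1)$, so the next iterate $K'$ lies in $\mathcal B$. Lemma 5.2 and (4.8) give
$$\Delta(K')\le\Delta(K)-(\eta-\beta\eta^2)\|\nabla\mathcal C(K)\|_F^2\le(1-\eta\sigma\sigma_x)\Delta(K).$$
Induction completes the proof. ∎

We turn to sampled gradients.

**Theorem 4.7.** Let $\gamma\kappa\le c_0$ and $\nu\in(0,1)$. Suppose $\gamma\kappa\le\varrho\le\delta/8$ and $\|\bar K^{(0)}-\bar K^*\|_F\le\varrho$. Run Algorithm 2 with $m_0=\lceil\beta\kappa^2\rceil$ and $\xi\le\varrho/M$. With probability at least $1-\nu$,
$$\Delta(K^{\rm out})\lesssim\varrho^2\log(e/\nu)/M.\tag{4.9}$$
This has two consequences.

(a) From $K^\circ$ or $K^{\rm lin}$, one may take $\varrho=\beta\gamma\kappa$. Then $\lceil\beta\gamma^2\kappa^2\epsilon^{-1}\log(e/\nu)\rceil$ initial states give $\Delta(K^{\rm out})\le\epsilon$.

(b) Assume the conditions of Theorem 4.6 and start anywhere in $\Omega$. First take $M_1$ steps of (3.1), replacing each gradient by the mean of $J=\lceil\beta'\log(2M_1/\nu)\rceil$ estimates of accuracy $\xi\le\gamma$. From the resulting gain, (a) holds with primed constants and total failure probability at most $2\nu$.

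*Proof.* Given (4.9), part (a) follows from Theorem 4.5(b) and (4.1). Part (b) follows in the same way, using also Lemma 5.5.

To prove (4.9), note that all iterates satisfy $\|\bar K^{(m)}-\bar K^\circ\|\le2\varrho+\beta\gamma\kappa\le\delta/2$. Write
$$\Delta_m=\Delta(K^{(m)}),\qquad H_m=K^{(m)}-K^*,\qquad d_m=\|\bar H_m\|_F\le2\varrho .$$
Let $\mathbb E_m$ denote expectation given the past.

By Lemma 5.2, the exact sample gradient is $G_m=\sum_tr_t\bar\psi(x_t)^\top$, so $\|G_m\|_F\lesssim\|r\|_2$. By (5.4) and (4.7),
$$\|r\|_2\lesssim\varrho,\qquad \mathbb E_m\|r\|_2^2\lesssim\Delta_m+\gamma^2 .$$
Put $Z_m=\langle G_m,\bar H_m\rangle=\sum_tr_t^\top H_m\psi(x_t)$. Cauchy–Schwarz and Theorem 4.5(c) give
$$|Z_m|\lesssim\varrho^2,\qquad\mathbb E_mZ_m^2\lesssim\varrho^2\Delta_m,\qquad\mathbb E_mZ_m\ge\Delta_m+\tfrac\mu2d_m^2 .$$

Let $Y_m=-2Z_m+2\eta_m\|G_m\|_F^2$ and $X_m=Y_m-\mathbb E_mY_m$. The choice of $m_0$ makes every $\eta_m$ at most a small constant. Therefore
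$$\mathbb E_mY_m\le-\tfrac32\Delta_m-\mu d_m^2+\beta\eta_m\gamma^2,\qquad|X_m|\lesssim\varrho^2,\qquad\mathbb E_mX_m^2\lesssim\varrho^2(\Delta_m+\eta_m\gamma^2).$$

The projection is nonexpansive, so $d_{m+1}^2\le d_m^2+\eta_m(Y_m+6\xi\varrho)$. As $\eta_m^{-1}=\mu(a_m+1)/2$, this gives
$$\tfrac32\Delta_m\le\tfrac\mu2\big[(a_m-1)d_m^2-(a_m+1)d_{m+1}^2\big]+\beta\eta_m\gamma^2+X_m+6\xi\varrho .$$
Multiply by $a_m$ and sum over $m<M$. The first term telescopes to at most $\mu m_0^2\varrho^2\lesssim m_0\varrho^2$. Also $\gamma^2\sum a_m\eta_m\le2M\gamma^2/\mu\lesssim M\varrho^2$.

For the martingale term we use the standard exponential argument. Take $\theta=1/(\beta(M+m_0)\varrho^2)$, so that $\theta a_m|X_m|\le1$. Since $e^s\le1+s+s^2$ for $s\le1$, the products of the factors $\exp(\theta a_mX_m-\theta^2a_m^2\mathbb E_mX_m^2)$ form a supermartingale. By Markov's inequality, with probability at least $1-\nu$,
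$$\sum a_mX_m\le\tfrac12\sum a_m(\Delta_m+\eta_m\gamma^2)+\theta^{-1}\log(1/\nu).$$
On this event,
$$\sum a_m\Delta_m\lesssim(M+m_0)\varrho^2\log(e/\nu)+\xi\varrho\sum a_m .$$
For $m_0\ge3$ we have $\sum a_m\ge M(M+m_0)/2$. On $\mathcal B$, the gap $\Delta$ is comparable to the convex function $\|\cdot-K^*\|_\circ^2$. Jensen's inequality now gives (4.9). ∎

### 4.3 Sharpness

In this subsection $Q=I$, $R=I$, the pair $(A,B)$ is controllable, and the Riccati initialization is $0$. All examples admit $\Gamma=c_2=1$, $\sigma=2$, $c_1=8$ and $\rho_1=1/2$, so all constants are absolute.

Let $0<\tau\le1/16$. Fix an even, continuously differentiable, piecewise quadratic function $\chi:\mathbb R\to[0,1]$ with rational data, equal to $0$ for $|s|\le1/4$ and to $1$ for $|s|\ge1/2$.

**Theorem 4.8.**

(a) For arbitrarily small $\gamma$, there are problems with $f=C\phi$, $(n,p,d)=(3,1,2)$, $\sigma_1\ge1/8$ and $\gamma\asymp\sigma_x^{1/4}$ in which $K^{\rm lin}$ is a strict local minimizer and $\Delta(K^{\rm lin})\gtrsim\gamma^2$. There are also such problems in which $\mathcal C$ is not convex on any neighborhood of $K^{\rm lin}$.

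(b) Fix $\alpha\in(0,1/4)$. Consider explicitly given problems with $f=C\phi$, $(n,p)=(3,1)$, $\sigma_1\ge1/8$ and $\gamma\le\sigma_x^\alpha$. It is NP-hard to find $K$ with $\Delta(K)\le\sigma_x$, even when $1/\sigma_x$ is polynomial in the input length.

(c) For arbitrarily small $\gamma$, there are problems with $d=0$ and $\gamma\asymp\sigma_x^{1/2}$ in which $\mathcal C$ is not convex on any neighborhood of $K_1^{\rm lin}$.

In (a) and (c) we have $\gamma\kappa\asymp1$. The condition of Theorem 4.5 is therefore sharp up to the value of $c_0$.

Parts (a) and (b) use the following family. Choose integers $m,N\ge1$ and vectors $\mathbf a_i,\mathbf b_i,\mathbf c_i\in\mathbb R^N$, $1\le i\le m$, of norm at most $10m$. Put
$$s_i=\tfrac12+\tfrac i{2(m+1)},\qquad\chi_i(s)=1-\chi\big(2(m+1)(|s|-s_i)\big).$$
The functions $\chi_i$ are nonzero on disjoint subsets of $\{1/2<|s|<1\}$, and $\chi_i(\pm s_i)=1$.

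The state $x=(y,z,w)$ moves to $(u,\ y+\phi_0(x),\ z)$. The kernel basis is $\phi=(\phi_0,\tilde\phi)$, with
$$\phi_0(x)=-2\tau\chi(w),\qquad\tilde\phi(x)=\tau\sum_{i=1}^m\Big[\tau\chi_i(y)\,\mathbf a_i+\chi_i(z)\big(y(1-\chi(y))\,\mathbf b_i+\tau\mathbf c_i\big)\Big].$$
Assumption 4.1 holds with $\gamma=\beta m^3\tau$.

The distribution $\mathcal D$ puts mass $1/(4m)$ on each point $\pm s_ie_1$, and mass $1/8$ on each of $\pm e_2,\pm e_3$. Then $\mathbb E\psi\psi^\top$ is block diagonal, with blocks
$$\mathbb E\,x_0x_0^\top\succeq I/8,\qquad\tau^2,\qquad\frac{\tau^4}{2m}\sum_i\mathbf a_i\mathbf a_i^\top.\tag{4.10}$$

Write a general policy as $u=k^\top x+k_0\phi_0(x)+\tau^{-1}\theta^\top\tilde\phi(x)$, with $k=(k_1,k_2,k_3)$. Set
$$\Phi(\theta,k_1)=\sum_{i=1}^m\Big[(\mathbf a_i^\top\theta)^2+\big((k_1+\mathbf b_i^\top\theta)\,\mathbf a_i^\top\theta+\mathbf c_i^\top\theta-1\big)^2\Big].$$
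Lemma 5.6 provides a number $\mathcal C_0$ such that every policy satisfies either $\mathcal C(K)\ge\mathcal C_0+1/(16m)$ or
$$\mathcal C(K)\ge\mathcal C_0+\tfrac12\|k\|^2+4\tau^2k_0^2+\tfrac{2\tau^2}m\Phi(\theta,k_1).\tag{4.11}$$
Equality holds in (4.11) when $k=0$, $k_0=0$, and $|u_0|,|u_1|\le1/8$ on all trajectories. In particular, $\mathcal C(0)=\mathcal C_0+2\tau^2$.

*Proof of Theorem 4.8.* (a) Take $N=1$, $m=3$, $\mathbf a_i=1/3$, $(\mathbf b_i)=(3,-3,3)$ and $(\mathbf c_i)=(-1,1,0)$. Then $\sigma_x=\tau^4/18$, and
$$\Phi(\theta,0)=3+\theta^2\big(3\theta^2-4\theta+\tfrac13\big),\qquad\Phi(\theta,k_1)\ge\Phi(\theta,0)-2|k_1\theta|\quad(|\theta|\le1).$$
Let $|\theta|\le1/48$ and $\mathcal C(K)\le\mathcal C(0)$. Since $2\tau^2<1/48$, inequality (4.11) applies and gives
$$0\ge\tfrac12\|k\|^2+4\tau^2k_0^2+\tfrac{2\tau^2}3\big(\theta^2/4-2|k_1\theta|\big).$$
For $\tau\le1/16$ the right side is positive unless $K=0$. So $0$ is a strict local minimizer.

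At $k=0$, $k_0=0$, $\theta=1$, the controls satisfy $|u_0|,|u_1|\le\tau$. The cost there is $\mathcal C(0)-4\tau^2/9$.

For the second claim take $N=m=1$, $\mathbf a_1=\mathbf b_1=1$ and $\mathbf c_1=0$. Near $0$ on the $\theta$-axis, the cost equals $\mathcal C_0+2\tau^2(1-\theta^2+\theta^4)$.

(b) Given triples of indices in $\{1,\dots,N\}$, it is NP-complete to decide whether some $\theta\in\{\pm1\}^N$ sums to $1$ on every triple. This is positive one-in-three satisfiability [11].

Let $m$ be $N$ plus the number of triples.

- For variable $i$, take $\mathbf a_i=e_i/(10m)$, $\mathbf b_i=10m\,e_i$ and $\mathbf c_i=0$.
- For a triple, take $\mathbf a_i=\mathbf b_i=0$ and let $\mathbf c_i$ be its indicator vector.

By (4.10), $\sigma_x=\tau^4/(200m^3)$. Choose $\tau=(2m)^{-j}$, where the integer $j$ depends only on $\alpha$ and is large enough that $\beta m^3\tau\le\sigma_x^\alpha$. This is possible because $4\alpha<1$. The instance has polynomial size.

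A satisfying assignment has $\Phi(\theta,0)\le1/100$ and $|u_0|,|u_1|\le\tau$. If one exists, any $K$ with $\Delta(K)\le\sigma_x$ therefore has $\mathcal C(K)<\mathcal C_0+2\tau^2/(25m)$. By (4.11), $|k_1|\le\tau$ and $\Phi(\theta,k_1)<1/25$.

Every squared quantity in $\Phi$ is then less than $1/5$ in absolute value. Hence
$$|\theta_i-\operatorname{sign}\theta_i|\le|\theta_i^2-1|<\tfrac15+\tfrac1{80}<\tfrac14 .$$
On each triple, the sum of the signs is an integer within $3/4+1/5<1$ of $1$, so it equals $1$. Checking the assignment $\operatorname{sign}\theta$ thus decides the instance.

(c) Let $x=(x^1,\dots,x^4)$ move to $(u,\ x^1-\tau\chi(x^4),\ x^2,\ x^3)$. Let $\mathcal D$ be uniform on the four points $(\tau,\pm\frac12,0,0)$, $e_3$ and $e_4$. Then $\sigma_x=\tau^2/2$ and $\gamma\asymp\tau$.

Apply $u=\theta x^1$ with $|\theta|<1$. From $e_3$ and $e_4$ all controls vanish. From the other two points, $u_t=\tau\theta^{t+1}$, and $\chi(x_t^4)$ is $1$ at $t=2$ and $0$ otherwise. Up to a term independent of $\theta$, the cost from these two points is
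$$5\sum_tu_t^2-6\tau u_1=\tau^2\Big(\frac{5\theta^2}{1-\theta^2}-6\theta^2\Big).$$
This is strictly concave near $0$. ∎

The last result matches Theorem 4.7(a) in $\gamma$, $\kappa$ and $\epsilon$ at constant confidence.

**Theorem 4.9.** Let $p\ge1$, $\tau\le1/16$ and $0<\epsilon\le\tau^2/32$. There is a family of problems with $f=C\phi$, $\gamma\asymp\tau$ and $\kappa^2\asymp p$, differing only in $\mathcal D$, with the following property. Any learner that draws at most $p\tau^2/(128\epsilon)\asymp\gamma^2\kappa^2/\epsilon$ initial states has $\Delta(K^{\rm out})>\epsilon$ with probability at least $1/4$ on some member.

These problems satisfy $\gamma\kappa\le c_0$ when $\tau\sqrt p$ is small.

*Proof.* We use Assouad's method [12]. Let $(y,z)\in\mathbb R^{2p}$ move to $(u,y+\phi)$, where $\phi=-3\tau\chi(z)$ coordinatewise. Put $\zeta=\sqrt{8\epsilon}/\tau\le1/2$.

For $\omega\in\{\pm1\}^p$, let $\mathcal D_\omega$ put mass $(1\pm\zeta\omega_j)/(4p)$ on $(\pm e_j,0)$ and mass $1/(4p)$ on $(0,\pm e_j)$. Then $\mathbb E\psi\psi^\top=\mathrm{diag}(I,9\tau^2I)/(2p)$, which gives the stated $\kappa$. Completing the square shows that, up to a function of $x_0$ alone,
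$$V_K(x_0)=\sum_{t\ge0}\big(3\|u_t-\tau\chi(z_{t+1})\|^2+6\tau^2\|\chi(z_{t+1})\|^2\big).$$

Let $\vartheta_j$ be the $j$th coordinate of the control at $(e_j,0)$. At $(-e_j,0)$ this coordinate is $-\vartheta_j$. Keep only coordinate $j$ of the term $t=0$ from these two states. For a number $\mathcal C_0$ independent of $K$, this gives
$$\mathcal C(K)\ge\mathcal C_0+\frac3{2p}\sum_j(\vartheta_j-\zeta\tau\omega_j)^2 .$$

The policy $u=\zeta\tau\,\mathrm{diag}(\omega)y$ makes the last sum zero. Its only nonzero discarded terms are $3(\zeta\tau)^{2t+2}$ for $t\ge1$, on half of the initial mass. So $\inf\mathcal C\le\mathcal C_0+2(\zeta\tau)^4$.

Estimate $\omega_j$ by the sign of $\vartheta_j$. If at least $p/8$ estimates are wrong, then
$$\Delta(K)\ge\tfrac3{16}\zeta^2\tau^2-2\zeta^4\tau^4>\epsilon .$$

Flipping one $\omega_j$ gives Kullback–Leibler divergence $\frac\zeta{2p}\log\frac{1+\zeta}{1-\zeta}\le2\zeta^2/p$ per sample, hence at most $1/8$ in total. By Pinsker's inequality, the total variation distance is at most $1/4$. For uniform $\omega$, each estimate is therefore wrong with probability at least $3/8$. So at least $p/8$ are wrong with probability at least $(3/8-1/8)/(7/8)>1/4$. ∎

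## 5 Proofs

### 5.1 Lemmas for Theorem 4.5

For $(L,0)\in\Omega$, put $A_L=A-BL$ and
$$P_L=\sum_{t\ge0}(A_L^t)^\top(Q+L^\top RL)A_L^t,\qquad S_L=R+B^\top P_LB,\qquad E_L=RL-B^\top P_LA_L .$$
These matrices have spectral norm $O(1)$, and $S_L\succeq\sigma I$. For $L=K_1^{\rm lin}$ they equal $P$, $S$ and $0$.

Write a control as $u=v-Lx$, so that the next state is $x_+=A_Lx+Bv+f(x)$. The Lyapunov equation for $P_L$ gives the following identity, whose linear case underlies [1]:
$$x^\top Qx+u^\top Ru+x_+^\top P_Lx_+-x^\top P_Lx=v^\top S_Lv-2v^\top E_Lx+W(x,v),\tag{5.1}$$
where $W(x,v)=f(x)^\top P_L(2A_Lx+2Bv+f(x))$.

Let $\mathcal B_L=\{K:\|\bar K-(L,0)\|<\delta\}$. Throughout this subsection, assume
$$2c_2\gamma\le\delta\le\frac{1-\rho_1}{6\Gamma c_1}.$$
Hidden constants do not depend on $\delta$. Note that $\mathcal B=\mathcal B_{K_1^{\rm lin}}$, and that each $K\in\Omega$ lies in $\mathcal B_{K_1}$.

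For $K\in\mathcal B_L$, put $g(x)=Lx-K\psi(x)$. Both $g$ and its Jacobian are Lipschitz with constant $\sqrt2\|\bar K-(L,0)\|$. The closed-loop map is $F(x)=A_Lx+Bg(x)+f(x)$.

The first lemma is a variant of [2, Lemma 4].

**Lemma 5.1 (Stability).** Let $K\in\mathcal B_L$ and $\rho=(1+\rho_1)/2$. Then $\|x_t\|\le c_1\rho^t\|x_0\|$, and any product of $t$ Jacobians of $F$ has norm at most $c_1\rho^t$. If $x'_{t+1}=F(x'_t)+Bb_t$ and $x_0'=x_0$, then $\|x'-x\|_2\lesssim\|b\|_2$.

*Proof.* The norm $|x|_L=\sup_t\rho_1^{-t}\|A_L^tx\|$ satisfies $\|x\|\le|x|_L\le c_1\|x\|$ and $|A_Lx|_L\le\rho_1|x|_L$. The map $Bg+f$ is $3\Gamma\delta$-Lipschitz, so $F$ is a $\rho$-contraction for $|\cdot|_L$. This gives the first two claims. It also gives
$$\|x'_t-x_t\|\le c_1\Gamma\sum_{s<t}\rho^{t-1-s}\|b_s\|,$$
and Young's convolution inequality gives the third claim. ∎

**Lemma 5.2 (Expansion of the value).** Let $K\in\mathcal B_L$, $\|x_0\|\le1$ and $v_t=g(x_t)$. There are vectors $r_t\in\mathbb R^p$ such that
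$$\|r-2E_Lx\|_2\lesssim\|v\|_2+\gamma+\|E_L\|\,\|\bar K-(L,0)\|\tag{5.2}$$
and the following holds. Let $K'=K+H\in\mathcal B_L$ have trajectory $x'$ from $x_0$, and put $b_t=-H\psi(x'_t)$. Then
$$\begin{aligned}V_{K'}(x_0)-V_K(x_0)={}&\sum_tr_t^\top H\psi(x_t)+\sum_tb_t^\top S_Lb_t\\&+O\big((\delta+\|E_L\|)\|b\|_2^2+\|\bar H\|\,\|r\|_2\|b\|_2\big).\end{aligned}\tag{5.3}$$
In particular, $\nabla_KV_K(x_0)=\sum_tr_t\psi(x_t)^\top$, with Taylor remainder $O(\|\bar H\|^2)$ uniformly in $x_0$. Taking expectations gives the same statement for $\mathcal C$.

*Proof.* At $v=g(x)+b$, the right side of (5.1) equals $q(x)+2b^\top e(x)+b^\top S_Lb$, where
$$q(x)=g(x)^\top S_Lg(x)-2g(x)^\top E_Lx+W(x,g(x)),\qquad e(x)=S_Lg(x)-E_Lx+B^\top P_Lf(x).$$
The map $e$ is $O(\delta+\|E_L\|)$-Lipschitz.

Each term of $q$ is a product of two maps that vanish at $0$ and have bounded Lipschitz Jacobians. One of the two factors is $g$ or $f$. Hence, on the ball $\|x\|\le c_1$, which contains both trajectories, $\nabla q$ is $O(\delta)$-Lipschitz and
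$$\|\nabla q(x)\|\lesssim\|g(x)\|+\big(\gamma+\|E_L\|\,\|\bar K-(L,0)\|\big)\|x\| .$$

Let $J_t$ be the Jacobian of $F$ at $x_t$. Define the costate
$$\lambda_t=\sum_{s\ge t}J_t^\top\cdots J_{s-1}^\top\nabla q(x_s),$$
so that $\lambda_t=\nabla q(x_t)+J_t^\top\lambda_{t+1}$. By Lemma 5.1 and Young's inequality, $\|\lambda\|_2$ is at most a constant times the right side of (5.2), which is $O(\delta)$. Thus
$$r_t=-2e(x_t)-B^\top\lambda_{t+1}$$
satisfies (5.2).

Put $y_t=x'_t-x_t$. Then $y_0=0$, $\|y\|_2\lesssim\|b\|_2$, and $y_{t+1}=J_ty_t+Bb_t+O(\delta\|y_t\|^2)$. Summation by parts gives
$$\sum_t\nabla q(x_t)^\top y_t=\sum_t\lambda_{t+1}^\top(y_{t+1}-J_ty_t)=\sum_t\lambda_{t+1}^\top Bb_t+O(\delta\|b\|_2^2).$$
Sum (5.1) along both trajectories and subtract:
$$\begin{aligned}V_{K'}(x_0)-V_K(x_0)&=\sum_t\big[q(x'_t)-q(x_t)+2b_t^\top e(x'_t)+b_t^\top S_Lb_t\big]\\&=\sum_t\big[-r_t^\top b_t+b_t^\top S_Lb_t\big]+O\big((\delta+\|E_L\|)\|b\|_2^2\big).\end{aligned}$$
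Since $\|b_t+H\psi(x_t)\|\le\sqrt2\|\bar H\|\|y_t\|$, this proves (5.3). The last claims follow from $\|b\|_2\lesssim\|\bar H\|$ and $\|r\|_2\lesssim1$. ∎

We use two cases of (5.2):
$$\|r\|_2\lesssim\|(K-K^\circ)\psi(x)\|_2+\gamma\qquad(K\in\mathcal B,\ L=K_1^{\rm lin}),\tag{5.4}$$
$$\|r-2E_{K_1}x\|_2\lesssim\gamma\qquad(K\in\Omega,\ L=K_1).\tag{5.5}$$

**Lemma 5.3.** If $\gamma$ is below a small constant, then (4.3), (4.4) and (4.5) hold.

*Proof.* By the triangle inequality and Lemma 5.1,
$$\big|\|Z\|_K-\|Z\|_{K'}\big|\le\sqrt2\|\bar Z\|(\mathbb E\|x'-x\|_2^2)^{1/2}\lesssim\|\bar Z\|\,\|H\|_{K'} .$$
Exchanging $K$ and $K'$ completes (4.3). For (4.4), take expectations in (5.3) with $L=K_1^{\rm lin}$, and use (5.4) and Cauchy–Schwarz.

For (4.5), let $K$ be arbitrary with $V_K(x_0)<\infty$. As $Q,R\succ0$, the sequences $x_t$ and $v_t=-(K-K^\circ)\psi(x_t)$ are square summable. Let $x^\circ$ be the trajectory of $K^\circ$. Lemma 5.1, applied at $K^\circ$, gives $\|x^\circ\|_2\lesssim1$ and $\|x-x^\circ\|_2\lesssim\|v\|_2$.

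Sum (5.1) with $L=K_1^{\rm lin}$ along both trajectories. Since $\|\nabla W(x,v)\|\lesssim\gamma(\|x\|+\|v\|)$ everywhere,
$$V_K(x_0)-V_{K^\circ}(x_0)\ge\sigma\|v\|_2^2-\beta\gamma(1+\|v\|_2)\|v\|_2\ge\tfrac\sigma2\|v\|_2^2-\beta\gamma^2 .$$
Now take expectations. ∎

The next estimate is a form of the gradient dominance bound of [1].

**Lemma 5.4.** For $(L,0)\in\Omega$, we have $P_L\succeq P$ and
$$\sigma\|L-K_1^{\rm lin}\|_F^2\le\operatorname{Tr}(P_L-P)\lesssim\|E_L\|_F^2 .$$

*Proof.* Use (5.1) with $f=0$. Taking base gain $K_1^{\rm lin}$ and summing along the policy $L$ gives
$$x^\top(P_L-P)x\ge\sigma\|(L-K_1^{\rm lin})x\|^2 .$$
Reversing the roles and minimizing each summand over $v$ gives
$$x^\top(P-P_L)x\ge-\sigma^{-1}\sum_t\|E_L(A-BK_1^{\rm lin})^tx\|^2 .$$
Sum both inequalities over an orthonormal basis. ∎

### 5.2 Lemma for Theorems 4.6 and 4.7

**Lemma 5.5 (Initial phase).** Assume the conditions of Theorem 4.6. The first $M_1$ iterates of (3.1) are stabilizing, and $\|\bar K^{(M_1)}-\bar K^\circ\|\lesssim'\gamma$. With the sampled gradients of Theorem 4.7(b), the same holds with probability at least $1-\nu$.

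*Proof.* For stabilizing $L$, let $\Delta^{\rm lin}(L)=\mathbb E\,x_0^\top(P_L-P)x_0$. Consider the gains $(L,K_2)$ with $L$ stabilizing and
$$\Delta^{\rm lin}(L)\le\Delta^{\rm lin}(K_1^{(0)})+1,\qquad\|K_2\|\le c_2+1.\tag{5.6}$$
For them $\|P_L\|\le\beta/\sigma_1$. Also $L^\top RL\preceq P_L$, and
$$A_L^\top P_LA_L\preceq P_L-Q\preceq(1-1/\beta')P_L .$$
So these gains lie in a set of the form $\Omega$ whose parameters are primed constants. Section 5.1 applies to that set. We show by induction that the iterates satisfy (5.6).

Let $L=K_1^{(m)}$, $D_m=\Delta^{\rm lin}(L)$ and $N_m=\nabla\Delta^{\rm lin}(L)$. Apply Lemma 5.2 to the linear system, for which $r_t=2E_Lx_t$. It gives
$$N_m=2E_L\sum_tA_L^t\,\mathbb E[x_0x_0^\top]\,(A_L^t)^\top,$$
with a quadratic Taylor remainder. Hence $\|N_m\|_F\ge2\sigma_1\|E_L\|_F$, and Lemma 5.4 gives $D_m\lesssim'\|N_m\|_F^2$.

The true trajectory differs from $(A_L^tx_0)_t$ by at most $\beta'\gamma$ in $\|\cdot\|_2$. Indeed, the nonlinear input $f(x_t)-BK_2\phi(x_t)$ has that size. By (5.5), three bounds follow:

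- The first block of $\nabla\mathcal C$ is within $\beta'\gamma$ of $N_m$.
- The first block of each sample gradient has norm at most $\beta'(\|E_L\|+\gamma)$.
- The second block of each sample gradient has norm at most $\beta'\gamma$.

We use Hoeffding's inequality in Hilbert space [13]. The mean of $J$ independent centered vectors of norm at most $b$ has norm at most $b\sqrt{2\log(2/\nu')/J}$ with probability at least $1-\nu'$. Take $\nu'=\nu/M_1$. With conditional probability at least $1-\nu'$, the direction $\widehat N_m$ used to update $K_1$ satisfies
$$\|\widehat N_m-N_m\|_F\le\tfrac14\|N_m\|_F+\beta'\gamma .$$
With exact gradients this always holds.

For small $\eta$, the new gain $L-\eta\widehat N_m$ is stabilizing by Lemma 5.1, and
$$\begin{aligned}D_{m+1}&\le D_m-\eta\langle N_m,\widehat N_m\rangle+\tfrac\eta2\|\widehat N_m\|_F^2\\&=D_m-\tfrac\eta2\|N_m\|_F^2+\tfrac\eta2\|\widehat N_m-N_m\|_F^2\\&\le(1-\eta/\beta')D_m+\beta'\eta\gamma^2 .\end{aligned}$$
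Therefore
$$D_{m+1}\le(1-\eta/\beta')^{m+1}D_0+\beta'\gamma^2,\qquad\|K_2^{(m+1)}\|\le c_2+\beta'\eta(m+1)\gamma .$$
For $m<M_1$, these bounds imply (5.6) once $\gamma\log(e/\gamma)$ is below a small primed constant. This closes the induction.

At step $M_1$ we have $D_{M_1}\lesssim'\gamma^2$. Lemma 5.4 gives $\|K_1^{(M_1)}-K_1^{\rm lin}\|\lesssim'\gamma$, and $\|\gamma K_2^{(M_1)}\|\le\gamma(c_2+1)$. ∎

### 5.3 Lemma for Theorem 4.8

**Lemma 5.6.** For the family of Section 4.3, there is a number $\mathcal C_0$ such that every policy satisfies $\mathcal C(K)\ge\mathcal C_0+1/(16m)$ or (4.11). Equality holds in (4.11) if $k=0$, $k_0=0$ and $|u_0|,|u_1|\le1/8$ on all trajectories.

*Proof.* We have $y_{t+1}=u_t$, $w_{t+1}=z_t$ and $z_{t+2}=u_t-2\tau\chi(z_t)$. Up to a function of $x_0$ alone, it follows that
$$V_K(x_0)=\sum_{t\ge0}\big[2u_t^2+2(u_t-2\tau\chi(z_t))^2\big]=4\sum_{t\ge0}\big[(u_t-\tau\chi(z_t))^2+\tau^2\chi(z_t)^2\big].$$
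All terms are nonnegative. Keep $t=0,1$ for the initial states $\pm s_ie_1$, and $t=0$ for the others. Collect the policy-independent contributions in $\mathcal C_0$.

From $\pm e_2$ we have $\chi(z_0)=1$ and $u_0=\pm k_2$. From $\pm e_3$ we have $\chi(z_0)=0$ and $u_0=\pm k_3-2\tau k_0$. Beyond $\mathcal C_0$, these four states contribute $k_2^2+k_3^2+4\tau^2k_0^2$.

From $se_1$ with $s=\pm s_i$, we have $z_0=0$ and $z_1=s$. The contribution is $(u_0^2+(u_1-\tau)^2)/m$. If $|u_0|>1/4$ at one such state, the first alternative holds. Otherwise $x_1=(u_0,s,0)$ and
$$u_0=k_1s+\tau\mathbf a_i^\top\theta,\qquad u_1=(k_1+\mathbf b_i^\top\theta)u_0+k_2s+\tau\mathbf c_i^\top\theta .$$
Average over the sign of $s$, apply Jensen's inequality to $(u_1-\tau)^2$, and use $s_i\ge1/2$. This gives (4.11).

Under the equality conditions, every state at a discarded time has $|y|,|z|\le1/4$. This follows by induction from $|u_0|,|u_1|,2\tau\le1/8$. At such states $\tilde\phi$, the control and $\chi(z)$ vanish, so every discarded term is zero. ∎

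## 6 Conclusions

The product $\gamma\kappa$ governs policy optimization for nearly linear-quadratic regulators. Below a constant, policy gradient reaches the best gain in the class without a Riccati warm start, and order $\gamma^2\kappa^2/\epsilon$ initial states are necessary and sufficient as $\epsilon\to0$. At a larger constant, the warm start itself can be a spurious minimum. Polynomially above the threshold, the problem is NP-hard.

We have not optimized the polynomial dependence of the constants on the stability margin. The best sample complexity for an unknown $f$ without restarts at a common initial state, and the threshold under process noise, are not settled here.
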